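# On Convex Pareto Fronts with Equally Spaced Averaged Hausdorff Archives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The averaged Hausdorff distance $\Delta_2$ rates finite approximations (archives) of a Pareto front. For two objectives, its optimal archives are known to be equally spaced if the front is linear or circular. We ask which other connected convex fronts share this property. Distances are Euclidean, the front is weighted by arc length, and its convex hull is assumed to be attainable.

Without any smoothness assumption, it is proven that equal spacing for all archive sizes in an infinite arithmetic progression forces the front to be a segment or a circular arc. If the curvature is absolutely continuous, in particular if it is Lipschitz, any infinite set of sizes suffices. This is sharp on the Hölder scale: for every $\alpha<1$ there are convex fronts with nonconstant $\alpha$-Hölder curvature whose optimal archives are exactly equally spaced along an infinite geometric progression of sizes.

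**Keywords:** Multi-objective optimization · Averaged Hausdorff distance · Convex front · Optimal archives · Equal spacing

## 1 Introduction

A quality indicator for approximations of a Pareto front singles out best approximations of each size, and their geometry shows what the indicator rewards. For the dominated hypervolume this geometry was studied in [1]. For the averaged Hausdorff distance $\Delta_p$ [2], a main attraction is even spacing. Its optimal archives are equally spaced on linear and circularly concave fronts [3]. Rudolph, Schütze and Trautmann [4] found that for $p=2$ they remain equally spaced for a circularly convex front, even though they leave the front.

All these examples have constant curvature. It is therefore natural to ask whether equal spacing is a property of the indicator or of the examples. We know of no earlier result on this converse question. Quantization theory gives first-order asymptotics [5], which are too coarse to decide it. It also gives computations for particular curves, such as segments, circles, polygons and ellipses [6,7]. For other indicators symmetry can be irrelevant: Solow–Polasky diversity with the $\ell_1$ norm yields exactly uniform $\ell_1$ spacing on connected monotone fronts [8]. Questions of a similar flavor arise for curves with the equiangular chord property [9].

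Here, we answer the question for connected convex bi-objective fronts with attainable convex hull, the Euclidean norm and $p=2$. If the front has unit length and absolutely continuous curvature $\kappa$, the gaps between neighboring points of an optimal archive of size $m$ satisfy

$$\frac{\text{largest gap}}{\text{smallest gap}}=1+\frac{11}{180}\,\frac{\kappa_{\max}^2-\kappa_{\min}^2}{m^2}+o(m^{-2}).$$

Equal spacing for infinitely many $m$ then implies constant curvature (Theorem 1). This implication fails if the curvature is only Hölder continuous, because small ripples can equalize the gaps for infinitely many sizes at once (Theorem 2). Our main result is that this cannot happen along an infinite arithmetic progression of sizes, even if corners and singular curvature are allowed (Theorem 3).

Section 2 collects classical tools. Section 3 defines the indicator and derives the optimality conditions. The three theorems are proven in Sect. 4, and Sect. 5 concludes.

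## 2 Mathematical Preliminaries

The facts in this section are standard. For a continuous function $f$ on a compact interval $J$ of length $|J|$, let

$$\operatorname{osc}(f,J)=\max_J f-\min_J f,\qquad \operatorname{dev}(f,J)=\min_{A\text{ affine}}\ \max_J|f-A|.$$

We omit $J$ if it is the domain of $f$, and $\|\cdot\|$ denotes the supremum norm.

**Lemma 1.** *Let $I$ be a compact interval and $0<\beta<1$.*

*(a) The functions $f\in C(I)$ with $\|f\|\le1$ and $\operatorname{dev}(f,J)\le|J|^\beta$ for all $J\subseteq I$ form an equicontinuous family.*

*(b) If $f\in C(I)$ and $\operatorname{dev}(f,J)=o(|J|^2)$ as $|J|\to0$, then $f$ is affine.*

*Proof.* A second difference of $f$ on $J$ has modulus at most $4\operatorname{dev}(f,J)$. Thus (b) is Schwarz's theorem that a continuous function with vanishing second symmetric derivative is affine. For (a), a case of Marchaud's inequality, iterate

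$$|f(x+r)-f(x)|\le\tfrac12|f(x+2r)-f(x)|+2(2r)^\beta$$

until the step is comparable to $|I|$. In the right half of $I$ use the mirrored inequality. The result is $|f(x+r)-f(x)|=O(r^\beta)$. □

A continuous, strictly increasing function $\varphi$ on an open interval $U$ is termed *doubling* if there is $D>1$ such that

$$D^{-1}\le\frac{\varphi(t+r)-\varphi(t)}{\varphi(t)-\varphi(t-r)}\le D$$

for all sufficiently small $r>0$, uniformly for $t$ in compact subsets of $U$.

A *zoom* in $U$ is a sequence $(t_n,r_n)$ with all $t_n$ in a compact subset of $U$ and $0<r_n\to0$. A *blow-up* of $\varphi$ is a locally uniform limit on $\mathbb R$ of the functions

$$x\mapsto\frac{\varphi(t_n+r_nx)-\varphi(t_n)}{\varphi(t_n+r_n)-\varphi(t_n)}\tag{1}$$

along a zoom. We call $\varphi$ *flat* if $\operatorname{dev}(\varphi,J)=o(\operatorname{osc}(\varphi,J))$ as $|J|\to0$, uniformly in compact subsets of $U$.

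**Lemma 2.** *A doubling function is locally Hölder continuous with some exponent $\beta\in(0,1)$. Every zoom has a subsequence that yields a blow-up, and every blow-up is doubling on $\mathbb R$. If all blow-ups are affine, the function is flat.*

*Proof.* Each half of a short interval carries at most the fraction $2^{-\beta}:=D/(1+D)$ of its increment. This gives Hölder continuity. The functions (1) are locally bounded by the doubling inequality, and hence locally equicontinuous. So the Arzelà–Ascoli theorem applies. In the limit each increment is at most $D$ times an adjacent one of the same length. As the limit is nonconstant, it is strictly increasing. Finally, a sequence of intervals violating flatness would yield a nonaffine blow-up. □

**Lemma 3.** *Let $M=\{m_0+dk:k=0,1,\dots\}$ with $m_0,d\in\mathbb N$, and let $(t_n,r_n)$ be a zoom. After passing to a subsequence there are $x_0,\zeta\in\mathbb R$ such that, for every $\lambda>0$, suitable $m_n\in M$ satisfy*

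$$m_nr_n\to1/\lambda\qquad\text{and}\qquad m_nt_n+x_0/\lambda+\zeta\to0\pmod 1.$$

*Proof.* The lattice $\{(dkr_n,\ dkt_n+l):k,l\in\mathbb Z\}$ has determinant $dr_n\to0$. By Minkowski's theorem it contains a nonzero vector $v_n$ with $v_n\to0$. We may assume $t_n\to t$ and $v_n/|v_n|\to v$.

If $v$ is parallel to $(1,-x_0)$ for some $x_0$, then integer multiples of $v_n$ converge to $(1/\lambda,-x_0/\lambda)$. If $v$ is vertical, put $x_0=0$ and take lattice points whose first coordinate tends to $1/\lambda$ and whose second lies in $[0,1)$. After subtracting multiples of $v_n$, they converge to $(1/\lambda,0)$. In both cases let $k_n$ be the index $k$ of the resulting point, and put $m_n=m_0+dk_n$ and $\zeta=-m_0t$. □

Finally, we recall the *Poincaré–Miranda theorem* [10]. Continuous functions $G_1,\dots,G_N$ on $[-1,1]^N$ have a common zero if each $G_k$ is positive on the face $c_k=-1$ and negative on the face $c_k=1$.

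## 3 Averaged Hausdorff Distance

A *convex front* $F^*$ is the graph of a continuous, convex, strictly decreasing function on a compact interval. We scale it to length 1, identify $\mathbb R^2$ with $\mathbb C$, and parametrize it by arc length:

$$\gamma(t)=\gamma(0)+\int_0^te^{i\varphi(x)}\,dx,\qquad 0\le t\le1.$$

The *tangent angle* $\varphi:(0,1)\to(-\pi/2,0)$ is nondecreasing, and every such function defines a convex front. The curvature, if it exists, is $\kappa=\varphi'$. The front is a segment or a circular arc if and only if $\varphi$ is affine.

**Definition 1.** *For an archive $Y=\{y_1,\dots,y_m\}\subset\mathbb R^2$ let $\Delta_2=\max(\mathsf{GD}_2,\mathsf{IGD}_2)$, where*

$$\mathsf{GD}_2^2=\frac1m\sum_{j=1}^m d(y_j,F^*)^2,\qquad \mathsf{IGD}_2^2=\int_0^1d(\gamma(t),Y)^2\,dt,$$

*and $d$ is the Euclidean distance. The archive is* optimal *if it minimizes $\Delta_2$ among archives of size $m$. With the points ordered by the first objective, its* gaps *are $g_j=|y_{j+1}-y_j|$. It is* equally spaced *if all gaps agree.*

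As in the calculation in [4], the points are unconstrained. By Lemma 4 they lie in the convex hull of $F^*$ at an optimum, so it is enough that this hull is attainable.

A *partition* $0=a_0<\dots<a_m=1$ has *cells* $[a_{j-1},a_j]$ of lengths $\ell_j$. Its archive consists of the centroids $y_j=\ell_j^{-1}\int_{a_{j-1}}^{a_j}\gamma$. The partition is *stationary* if $|\gamma(a_j)-y_j|=|\gamma(a_j)-y_{j+1}|$ for $0<j<m$.

The next lemma follows the strategy of [4]: minimize $\mathsf{IGD}_2$ and then compare with $\mathsf{GD}_2$. See [11] for a related interval property of $k$-medoids on finite fronts.

**Lemma 4.** *Optimal archives exist for every $m$, and each is the archive of a stationary partition.*

*Proof.* Minimizers of $\mathsf{IGD}_2$ exist. Their Voronoi regions have positive measure, and their points are the centroids of these regions [5, Sect. 4]. The regions minimize the total moment of inertia about the centroids among all decompositions into $m$ sets.

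We first show that the regions are intervals up to null sets. For two archive points $y,y'$, the derivative of $|\gamma(t)-y|^2-|\gamma(t)-y'|^2$ changes sign at most once. Hence one of the two regions lies in an interval that avoids the other. Suppose the other has positive measure on both sides of this interval. We then have three consecutive pieces, with masses $p_1,p_2,p_3$ and centroids $z_1,z_2,z_3$.

Merging pieces $k$ and $l$ increases the moment of inertia by $d_{kl}=|z_k-z_l|^2/(p_k^{-1}+p_l^{-1})>0$. Since the front is monotone, $|z_3-z_1|^2\ge|z_2-z_1|^2+|z_3-z_2|^2$. It follows that $d_{13}>\min(d_{12},d_{23})$, contradicting minimality. So the regions are intervals, and stationarity follows by continuity.

It remains to compare the indicators. The component of $\gamma$ in direction $(1,-1)/\sqrt2$ grows with speed at least $1/\sqrt2$. Hence cell $j$ has moment of inertia at least $\ell_j^3/24$. If $c$ is its midpoint, then $|\gamma(c+x)+\gamma(c-x)-2\gamma(c)|\le\sqrt2\,x$, and integration gives $|y_j-\gamma(c)|^2\le\ell_j^2/32$. By Chebyshev's sum inequality,

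$$\mathsf{GD}_2^2\le\frac1{32m}\sum\ell_j^2<\frac1{24}\sum\ell_j^3\le\mathsf{IGD}_2^2.$$

Thus $\Delta_2$ and $\mathsf{IGD}_2$ have the same minimum and the same minimizers. □

For a function $f$ on $[0,1]$ put

$$\langle f\rangle_+=\int_0^12u\,f(u)\,du,\qquad\langle f\rangle_-=\int_0^12(1-u)f(u)\,du,\qquad E_\pm(f)=\langle e^{if}\rangle_\pm.$$

If the values of $f$ lie in an interval of length $\mu<\pi$, then $\cos(\mu/2)\le|E_\pm(f)|\le1$, and we take $\arg E_\pm(f)$ in that interval.

Given a partition, let $\varphi_j(u)=\varphi(a_{j-1}+u\ell_j)$, and let $\mu_j$ be the increment of $\varphi$ on the open cell $j$. Integration by parts gives

$$\gamma(a_j)-y_j=\tfrac12\ell_jE_+(\varphi_j),\qquad y_j-\gamma(a_{j-1})=\tfrac12\ell_jE_-(\varphi_j).$$

Stationarity therefore means

$$\ell_j|E_+(\varphi_j)|=\ell_{j+1}|E_-(\varphi_{j+1})|.\tag{2}$$

In this case $y_{j+1}-y_j$ is a sum of two vectors of equal length, so that

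$$g_j=\ell_j|E_+(\varphi_j)|\cos\vartheta_j,\qquad \vartheta_j=\tfrac12\big(\arg E_-(\varphi_{j+1})-\arg E_+(\varphi_j)\big)\in[0,\pi/4].\tag{3}$$

Throughout, $h=1/m$. Since $\prod_j\cos(\mu_j/2)\ge\cos(\pi/4)$, multiplying the equations (2) shows $\ell_j/\ell_k\le\sqrt2$ for all $j,k$. Every stationary partition thus satisfies

$$h/\sqrt2\le\ell_j\le\sqrt2\,h.\tag{4}$$

The direct statement, known from [3,4] for segments and the quarter circle, now follows quickly.

**Lemma 5.** *If the convex front is a segment or a circular arc, its optimal archive of each size is unique and equally spaced.*

*Proof.* On the unit circle, an arc of angle $2x\le\pi/2$ has squared distance $\sin^2x+(x^{-1}\sin x-\cos x)^2$ from its centroid to either end. Both terms increase with $x$. For a segment the corresponding distance is half its length. In both cases stationarity forces equal cell lengths, and hence equal gaps. □

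## 4 Spacing of Optimal Archives

The ratio of two consecutive gaps depends on three cells only. We expand this ratio in Sect. 4.1. Summing the expansion gives the gap law in Sect. 4.2, and solving it at infinitely many scales gives the examples in Sect. 4.3. Section 4.4 combines the equations for many different sizes to treat arbitrary convex fronts.

### 4.1 The Gap Equation

For $f\in C[0,3]$ with $\operatorname{osc}f<\pi$, let $f_k(u)=f(k-1+u)$ for $u\in[0,1]$ and $k=1,2,3$. For $k=1,2$ define $\vartheta_k(f)$ as in (3), and put

$$S_k(f)=\log\frac{|E_+(f_k)|}{|E_-(f_{k+1})|},\qquad \Phi(f)=\log\frac{|E_+(f_2)|\cos\vartheta_2(f)}{|E_-(f_2)|\cos\vartheta_1(f)}.$$

A *window* $w$ consists of four nodes $w_0<w_1<w_2<w_3$, with lengths $l_k=w_k-w_{k-1}$. It is *regular* if $l_1=l_2=l_3$. Let $\sigma_w:[0,3]\to[w_0,w_3]$ be the piecewise affine map with $\sigma_w(k)=w_k$.

The *profile* of a continuous function $\varphi$ on $w$ is $f=\varphi\circ\sigma_w$. The window is *stationary* for $\varphi$ if $\operatorname{osc}f\le1$ and $\log(l_{k+1}/l_k)=S_k(f)$ for $k=1,2$. By (2) and (3), the nodes $a_{j-2},\dots,a_{j+1}$ of a stationary partition form such a window whenever $\operatorname{osc}f\le1$, and then

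$$\Phi(f)=\log(g_j/g_{j-1}).\tag{5}$$

Near $f=0$ we have $\log|E_\pm(f)|=-\frac12(\langle f^2\rangle_\pm-\langle f\rangle_\pm^2)+O(\|f\|^4)$ and $\arg E_\pm(f)=\langle f\rangle_\pm+O(\|f\|^3)$. The quadratic Taylor term of $\Phi$ is therefore $-q/2$, where

$$q(f)=2\int_0^1\!\!\int_0^1(u+v-1)\big(f_2(u)-f_2(v)\big)^2du\,dv+T_2(f)^2-T_1(f)^2,\tag{6}$$

$$T_k(f)=\int_0^1(1-u)\big(f(k+u)-f(k-u)\big)\,du.$$

By symmetry, $S_k$, $\Phi$ and $q$ vanish on affine functions. If $A$ is affine with slope $s$, then $T_k(A)=s/3$, and expanding (6) gives

$$q(A+R)=s\,\Lambda(R)+q(R)\tag{7}$$

with the bounded linear functional

$$\Lambda(R)=\frac23\int_0^1\big(u^2(1-u)^2\big)''R(1+u)\,du+\frac23\big(T_2(R)-T_1(R)\big).\tag{8}$$

It annihilates affine functions, and integration by parts yields

$$\Lambda(u^2/2)=\frac23\Big(\frac1{30}+\frac13\Big)=\frac{11}{45}.\tag{9}$$

Both $\Lambda$ and $q$ detect kinks. Let $f$ be continuous and affine on either side of a point of $(0,3)$, with two different slopes. Then

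$$\Lambda(f)\ne0,\qquad\text{and}\qquad q(f)\ne0\ \text{ if both slopes are positive.}\tag{10}$$

To see this, let $f$ be convex. Then $T_2>T_1$, and the integral in (8) is nonnegative after integration by parts. If the slopes are positive, then $T_1>0$, and pairing $(u,v)$ with $(1-v,1-u)$ shows that the integral in (6) is nonnegative. The concave case follows because $f\mapsto-f(3-\cdot)$ reverses the signs of $\Lambda$ and $q$.

**Lemma 6.** *There are absolute constants $C,\tau_0>0$ with the following properties.*

*(a) If $\operatorname{osc}f\le1$, then*

$$|S_k(f)|\le C\operatorname{osc}f\cdot\operatorname{dev}f,\qquad|\Phi(f)+q(f)/2|\le C(\operatorname{osc}f)^3\operatorname{dev}f.$$

*(b) Let $w$ be stationary for $\varphi$, with profile $f$. Suppose $\varphi=A+R$ on $[w_0,w_3]$, where $A$ is affine with slope $s$, $|R|\le\rho$, and $\tau:=|s|l_2+\rho\le\tau_0$. Then*

$$|\log(l_{k+1}/l_k)|\le C\tau\rho,\qquad\big|\Phi(f)+\tfrac12s\,l_2\,\Lambda(R\circ\sigma_w)\big|\le C(\rho^2+\tau^3\rho).$$

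*Proof.*

(a) On the ball $\|f\|\le1$, the functionals $S_k$ and $\Phi$ are even and smooth, with bounded derivatives of each order. Hence the derivatives of $S_k$ and $\Phi+q/2$ are $O(\|f\|)$ and $O(\|f\|^3)$, respectively. Adding a constant to $f$ changes nothing, so assume $\|f\|=\frac12\operatorname{osc}f$. The best affine approximation of $f$ then has norm at most $\operatorname{osc}f$, and the functionals vanish there. Apply the mean value theorem.

(b) By (a) the lengths $l_k$ are comparable, so $\operatorname{osc}f=O(\tau)$. Write $A\circ\sigma_w=A_0+Z$, where $A_0$ is affine with slope $sl_2$ and

$$\|Z\|\le|s|\max_k|l_k-l_2|=O(\tau^2\operatorname{dev}f).$$

Since $\operatorname{dev}f\le\rho+\|Z\|$, a small $\tau_0$ ensures $\operatorname{dev}f\le2\rho$ and $\|Z\|=O(\tau^2\rho)$. Now apply (a) and (7) to $f=A_0+(R\circ\sigma_w+Z)$. □

### 4.2 Fronts with Absolutely Continuous Curvature

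**Theorem 1.** *Let $F^*$ be a convex front with $\varphi\in C^1[0,1]$ and absolutely continuous curvature $\kappa=\varphi'$. As $m\to\infty$, its optimal archives satisfy, uniformly in $j$ and $k$,*

$$\log\frac{g_j}{g_k}=-\frac{11}{180\,m^2}\big(\kappa(j/m)^2-\kappa(k/m)^2\big)+o(m^{-2}).\tag{11}$$

*In particular, if $F^*$ has equally spaced optimal archives of infinitely many sizes, it is a segment or a circular arc.*

*Proof.* For $2\le j\le m-1$, let $\sigma_j$ belong to the window $a_{j-2},\dots,a_{j+1}$. For $\eta\in L^1[0,1]$ put $R_j[\eta](t)=\int_{a_j}^t(t-x)\eta(x)\,dx$. Then $\varphi$ is its tangent at $a_j$ plus $R_j[\kappa']$.

By (4), Lemma 6(b) applies for large $m$ with $\tau=O(h)$ and

$$\rho_j=3h\int_{a_{j-2}}^{a_{j+1}}|\kappa'|.$$

Here $\sum\rho_j=O(h)$ and $\max\rho_j=o(h)$. Summing the first estimate of that lemma gives $\ell_j=h(1+O(h^2))$, and hence $a_j=jh+O(h^2)$. Summing the second and using (5) gives

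$$\log\frac{g_n}{g_1}=-\frac{h^2}2\,W_{m,n}(\kappa')+o(h^2),\qquad W_{m,n}(\eta):=h^{-2}\sum_{j=2}^n\kappa(a_j)\,\ell_j\,\Lambda(R_j[\eta]\circ\sigma_j).$$

The linear functionals $W_{m,n}$ are uniformly bounded on $L^1$. For continuous $\eta$ we have $R_j[\eta](\sigma_j(u))=\frac12\eta(a_j)h^2(u-2)^2+o(h^2)$. By (9),

$$W_{m,n}(\eta)=\frac{11}{45}\int_0^{n/m}\kappa\eta+o(1)$$

uniformly in $n$. By density this holds for all $\eta\in L^1$, and the choice $\eta=\kappa'$ gives (11).

If the left side of (11) vanishes for all $j,k$ and infinitely many $m$, then $\kappa^2$ is constant. As $\kappa\ge0$, so is $\kappa$. □

### 4.3 Fronts with Hölder Continuous Curvature

We shall solve for the front by a topological argument. This requires the optimal archive to depend continuously on the front, so we first prove uniqueness.

**Lemma 7.** *Consider a family of convex fronts with $\varphi\in C^1[0,1]$ whose curvatures are uniformly bounded and equicontinuous. There is $m_*$ such that each of these fronts has exactly one stationary partition of each size $m\ge m_*$.*

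*Proof.* For $0<b-a\le2h$ let $L_\pm(a,b)$ be the value of $\log|E_\pm|$ on the cell $[a,b]$. With $t_u=(1-u)a+ub$,

$$e^{2L_+(a,b)}=\int_0^1\!\!\int_0^14uv\cos\big(\varphi(t_u)-\varphi(t_v)\big)\,du\,dv,$$

and similarly for $L_-$. Differentiation shows that $\nabla L_\pm=O(h)$. It also shows that the gradient at a given cell changes by $o(h)$ if $\varphi$ is replaced by its tangent at a fixed point of that cell. For affine $\varphi$ we have $L_+\equiv L_-$. Hence $\nabla(L_+-L_-)=o(h)$, uniformly over the family.

Write $L_\pm^j$ for the values on cell $j$. Equation (2) gives

$$\log\ell_j=\text{const}-L_-^j+\sum_{k<j}(L_+^k-L_-^k).$$

Take two stationary partitions and let $\delta=\max_j|a_j-a_j'|$. By the gradient bounds, the numbers $\log(\ell_j/\ell_j')$ differ from one another by $o(1)\delta$. They cannot all be positive or all be negative, so each is $o(1)\delta$. Therefore $\delta\le\sum|\ell_j-\ell_j'|=o(1)\delta$, and $\delta=0$ for large $m$. Existence follows from Lemma 4. □

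**Theorem 2.** *For every $\alpha\in(0,1)$ there is an integer $Q$ with the following property. Let $\varphi_0\in C^2[0,1]$ be the tangent angle of a convex front with $\min\varphi_0'>0$, and let $\varepsilon>0$. Let $m_1,m_2,\dots$ be integers with $m_{n+1}\ge Qm_n$, where $m_1$ is sufficiently large in terms of $\alpha$, $\varphi_0$ and $\varepsilon$.*

*Then there is a convex front with positive curvature and $\|\varphi-\varphi_0\|_{C^{1,\alpha}}<\varepsilon$ whose optimal archive of each size $m_n$ is unique and equally spaced. If $m_{n+1}/m_n\to\infty$, its curvature can moreover be taken Hölder continuous with every exponent below 1.*

*Proof.*

*Step 1: A family of fronts.* Fix a smooth function $\chi$ with compact support in $(0,1)$ such that $\int\chi=\int u\chi=0$ and $\int u^2\chi=1/8$. By (8),

$$\Lambda(\chi)=\Lambda(\chi(\cdot-2))=0,\qquad\Lambda(\chi(\cdot-1))=1.\tag{12}$$

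Let $\Gamma\ge2$ be a constant, to be fixed in Step 2 in terms of $\chi$ alone. Choose $Q$ with $Q^{1-\alpha}\ge2\Gamma$. Put $h_n=1/m_n$ and $B_n=(1+\|\varphi_0''\|)\Gamma^n$.

For coefficients $c=(c_{n,j})$ in $[-1,1]$, where $n\ge1$ and $2\le j\le m_n-1$, define

$$\varphi_c=\varphi_0+\sum_{n\ge1}p_n,\qquad p_n(t)=B_nh_n^2\sum_jc_{n,j}\,\chi(m_nt-j+1).$$

The bumps in $p_n$ have disjoint supports, so $\|p_n\|_{C^{1,\alpha}}=O(B_nh_n^{1-\alpha})$. Moreover,

$$B_nh_n^{1-\alpha}\le2^{1-n}B_1h_1^{1-\alpha}.\tag{13}$$

For large $m_1$, every $\varphi_c$ is therefore within $\varepsilon$ of $\varphi_0$. The derivatives of $\varphi_c$ and of its partial sums lie between two positive constants. As $\varphi_c$ has the end values of $\varphi_0$, it defines a convex front. If $m_{n+1}/m_n\to\infty$, the series converges in $C^{1,\alpha'}$ for all $\alpha'<1$.

By Lemma 7, for large $m_1$ each $\varphi_c$ has exactly one stationary partition of each size $m_n$. By Lemma 4 it gives the unique optimal archive. The map $c\mapsto\varphi_c$ is continuous from the product topology to $C^1$. The partition is the unique solution of the continuous system (2) in the compact set (4), so it is continuous in $c$ as well. Hence the quantities $G_{n,j}(c)=\log(g_j/g_{j-1})$, taken at size $m_n$, are continuous.

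*Step 2: Each coefficient controls one ratio of gaps.* Fix $n$ and write $h=h_n$ and $B=B_n$. The coarse part $\varphi_0+\sum_{k<n}p_k$ has second derivative at most $C_1B/\Gamma$ in modulus. Since $Q\ge2\Gamma$, the fine part $\sum_{k>n}p_k$ has supremum at most $C_1Bh^2/\Gamma$. The constants $C_1,C_2,C_3$ in this step depend only on $\chi$.

On the window $a_{j-2},\dots,a_{j+1}$, with map $\sigma_j$, let $A$ be the tangent of the coarse part at $a_j$, and let $s>0$ be its slope. Then $\varphi_c=A+R$ with

$$|R-p_n|\le C_2Bh^2/\Gamma.$$

By (13), $Bh\to0$ as $m_1\to\infty$, uniformly in $n$. The $O$-terms below are uniform in $n,j,c$. Lemma 6(b) applies with $\rho=O(Bh^2)$ and $\tau=O(h)$. Its first estimate gives $\ell_j=h(1+O(Bh^2))$, and so

$$\sigma_j(u)=(j-2+u)h+O(Bh^2).$$

Using $\|p_n'\|=O(Bh)$ and (12), we get $\Lambda(p_n\circ\sigma_j)=Bh^2(c_{n,j}+O(Bh))$. The second estimate of Lemma 6(b) now yields

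$$G_{n,j}(c)=-\tfrac12s\,\ell_jBh^2\,(c_{n,j}+e_{n,j}),\qquad|e_{n,j}|\le C_3/\Gamma+O(Bh).$$

Fix $\Gamma=\max(2,4C_3)$ and take $m_1$ so large that $|e_{n,j}|\le1/2$. Then $G_{n,j}$ is positive if $c_{n,j}=-1$ and negative if $c_{n,j}=1$, whatever the other coefficients are.

*Step 3: A common zero.* For each $N$, set the coefficients with $n>N$ to zero. The Poincaré–Miranda theorem gives a common zero of all $G_{n,j}$ with $n\le N$. In the compact space of all $c$, the common zero sets of these finite families are thus nonempty, closed and nested. Any point of their intersection gives the required front. □

If $\varphi_0'$ is nonconstant and $\varepsilon$ is small, the resulting front has nonconstant curvature. The sizes may be taken as the geometric progression $m_n=Q^{n_0+n}$ with large $n_0$. Lipschitz functions are absolutely continuous, so Theorem 1 rules out such examples for $\alpha=1$.

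### 4.4 Arbitrary Convex Fronts

**Theorem 3.** *For an arbitrary convex front the following are equivalent.*

*(a) It is a segment or a circular arc.*

*(b) Its optimal archive of every size is unique and equally spaced.*

*(c) It has an equally spaced optimal archive of every size in some infinite arithmetic progression $M\subseteq\mathbb N$.*

Only (c) ⇒ (a) remains open after Lemma 5. We first extract a little regularity from (c), and then show that all blow-ups of $\varphi$ are affine. The method borrows the scaling argument of Simon [12] and the idea of repeated blow-up from Federer's dimension reduction [13].

**Lemma 8.** *Under (c), the function $\varphi$ is constant or doubling on $(0,1)$. The partitions of the equally spaced optimal archives satisfy $\max_j|a_j-j/m|=o(1/m)$ as $m\to\infty$ in $M$.*

*Proof.* Fix such a partition and $2\le j\le m-1$. The function $f=\varphi_j-\varphi(a_{j-1}+)$ has values in $[0,\mu_j]$ on $(0,1)$. Monotonicity of $\varphi$ gives

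$$2\vartheta_{j-1}\ge\arg E_-(f)\ge\langle\sin f\rangle_-\ge\tfrac2\pi\langle f\rangle_-.$$

Symmetrically, $2\vartheta_j\ge\frac2\pi\langle\mu_j-f\rangle_+$. Since

$$\langle f\rangle_-+\langle\mu_j-f\rangle_+=\mu_j-\int_0^1(4u-2)f(u)\,du\ge\mu_j/2,$$

we obtain

$$\mu_j\le2\pi(\vartheta_{j-1}+\vartheta_j).\tag{14}$$

By (2) and (3), the equality $g_{j-1}=g_j$ reads $|E_-(f)|\cos\vartheta_{j-1}=|E_+(f)|\cos\vartheta_j$. Hence

$$\cos\vartheta_{j-1}-\cos\vartheta_j\le1-|E_-(f)|\le\langle1-\cos f\rangle_-\le\tfrac12\mu_j\langle f\rangle_-\le\pi^2\vartheta_{j-1}(\vartheta_{j-1}+\vartheta_j).$$

If $\vartheta_j>\vartheta_{j-1}$, the left side is at least $(\vartheta_j^2-\vartheta_{j-1}^2)/\pi$. Together with the mirrored argument this proves

$$\vartheta_j\le(1+\pi^3)\vartheta_{j-1}\qquad\text{and}\qquad\vartheta_{j-1}\le(1+\pi^3)\vartheta_j.\tag{15}$$

Let $\nu=d\varphi$ be the curvature measure. The definition of $\vartheta_j$ gives

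$$\nu(\{a_j\})\le2\vartheta_j\le\nu\big((a_{j-1},a_{j+1})\big).\tag{16}$$

Let $t$ lie in a compact subset of $(0,1)$, let $r$ be small, and choose $m\in M$ with $10\le mr\le20$. By (4), the interval $[t-r,t+r]$ is covered by at most 60 cells, none of them the first or last. Each of its open halves contains two consecutive cells. Thus (14)–(16) give an absolute constant $D>1$ with

$$\nu([t-r,t+r])\le D\min\big\{\nu((t-r,t)),\ \nu((t,t+r))\big\}.$$

Letting $r\to0$ excludes atoms. The inequality also shows that a maximal open interval of $\nu$-measure zero has no end point in $(0,1)$. So $\varphi$ is constant or doubling.

Being continuous, monotone and bounded, $\varphi$ is uniformly continuous. Hence $\max\mu_j\to0$. If $g$ is the common gap, then (2) and (3) give

$$|\ell_j-g|=O\big(h(\mu_{j-1}+\mu_j+\mu_{j+1})^2\big),$$

where $\mu_0=\mu_{m+1}=0$. These errors sum to $o(h)$, because $\sum\mu_j\le\pi/2$. Therefore $a_j=jg+o(h)$ uniformly in $j$. The case $j=m$ gives $mg=1+o(h)$, and the claim follows. □

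The *pencil* with center $x_0$ and shift $\zeta$ is the set of regular windows with nodes

$$x_0+\lambda(\zeta+j+k),\qquad k=0,1,2,3,$$

where $\lambda>0$ and $j\in\mathbb Z$. It is invariant under dilations about $x_0$. Every point other than $x_0$ is the first node of arbitrarily short windows of the pencil, and $x_0$ is interior to arbitrarily short ones.

**Lemma 9.**

*(a) Let $\psi:\mathbb R\to\mathbb R$ be continuous and nondecreasing. If $q(\psi\circ\sigma_w)=0$ for all regular windows $w$, then $\psi$ is affine.*

*(b) Let $f$ be continuous on an open interval $I$. If $\Lambda(f\circ\sigma_w)=0$ for all windows of some pencil that lie in $I$, then $f$ is affine.*

*Proof.*

(a) Fix $\lambda>0$, let $K(u,v)=\min(u,v)-uv$, and put

$$P(t)=2\int_0^1\!\!\int_0^1K(u,v)\big(\psi(t+\lambda u)-\psi(t+\lambda v)\big)^2du\,dv,$$

$$T(t)=\int_0^1(1-u)\big(\psi(t+\lambda u)-\psi(t-\lambda u)\big)\,du.$$

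The kernel $K$ is Lipschitz, vanishes on the boundary of the square, and satisfies $(\partial_u+\partial_v)K=1-u-v$. After a change of variables we can differentiate $P$ through the kernel. The result is that $\lambda P'(t)$ equals the first term of (6) for the regular window with middle cell $[t,t+\lambda]$.

The hypothesis thus reads $\lambda P'(t)+T(t+\lambda)^2-T(t)^2=0$. Consequently

$$H(\lambda):=P(t)+\int_0^1T(t+\lambda u)^2\,du$$

does not depend on $t$. At each point $t$ where $\psi$ is differentiable,

$$\lim_{\lambda\to0}H(\lambda)/\lambda^2=\big(\tfrac1{90}+\tfrac19\big)\psi'(t)^2.$$

Hence $\psi'$ is constant almost everywhere, and $H(\lambda)=O(\lambda^2)$. By monotonicity there is an absolute $c>0$ with

$$H(\lambda)\ge P(t)\ge c\,\big(\psi(t+2\lambda/3)-\psi(t+\lambda/3)\big)^2$$

for all $t$. So $\psi$ is Lipschitz, and therefore affine.

(b) Translate the center to 0, and fix an open interval $I'$ with compact closure in $I$. Let $\omega$ be a smooth probability density supported close to 1, and put $f_\omega(x)=\int f(sx)\,\omega(s)\,ds$ on $I'$. This function is continuous, and it is smooth away from 0. By dilation invariance it satisfies the hypothesis on $I'$.

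Apply Taylor's formula and (9) to short windows with first node $x\ne0$. This gives $f_\omega''(x)=0$. A kink at 0 is excluded by (10). Thus $f_\omega$ is affine. Letting $\omega$ concentrate at 1 shows that $f$ is affine on $I'$, and $I'$ was arbitrary. □

The next definitions treat the front and its blow-ups together. A window with profile $f$ is *balanced* if it is stationary with $\Phi(f)=0$, or regular with $q(f)=0$. A window is *attained* along a zoom $(t_n,r_n)$ if it is the limit of balanced windows under the rescalings $t\mapsto(t-t_n)/r_n$. A doubling function on $U$ is *rich* if every zoom in $U$ has a subsequence along which all windows of some pencil are attained.

By Lemma 6(a), the profile of a balanced window satisfies $|q(f)|\le C(\operatorname{osc}f)^4$. Divide this by the square of the denominator in (1), which tends to zero. For the blow-up $\psi$ along a zoom, we obtain

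$$q(\psi\circ\sigma_w)=0\qquad\text{for every window }w\text{ attained along that zoom.}\tag{17}$$

**Lemma 10.** *A doubling function $\varphi$ on $U$ that is rich and flat is affine.*

*Proof.* With $\beta$ from Lemma 2, the quantity

$$N(I)=\sup_{J\subseteq I}\operatorname{dev}(\varphi,J)/|J|^\beta$$

is finite for compact intervals $I\subset U$. Let $3J$ be the interval concentric with $J$ and three times as long. We claim that all sufficiently short intervals $J$ in a given compact subset of $U$ satisfy

$$\operatorname{dev}(\varphi,J)\le\tfrac1{27}|J|^\beta N(3J).\tag{18}$$

Suppose (18) fails for $J_n=[t_n-r_n,t_n+r_n]$ along a zoom. On $3J_n$ write $\varphi=A_n+R_n$, where $A_n$ is the best affine approximation and has slope $s_n$. Put

$$\rho_n=\operatorname{dev}(\varphi,3J_n),\qquad e_n=(6r_n)^\beta N(3J_n)\ge\rho_n>0.$$

The functions $f_n(x)=R_n(t_n+r_nx)/e_n$ on $[-3,3]$ satisfy the assumptions of Lemma 1(a). A subsequence converges uniformly to some $f$. The failure of (18) gives $\operatorname{dev}(f,[-1,1])\ge3^{-\beta}/27$, so $f$ is not affine.

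Pass to a further subsequence along which a pencil is attained. Let $w$ be one of its windows in $(-3,3)$, and let $w^{(n)}$ be balanced windows whose rescalings converge to $w$. Their middle lengths $l_2$ are comparable to $r_n$. Flatness and continuity give $\rho_n=o(|s_n|r_n)$ and $s_nr_n\to0$.

Apply Lemma 6(b) to balanced windows of the first kind, and (7) to those of the second. In both cases,

$$\big|\Lambda(R_n\circ\sigma_{w^{(n)}})\big|=O\Big(\frac{\rho_n^2+|s_nr_n|^3\rho_n}{|s_n|r_n}\Big)=o(e_n).$$

Hence $\Lambda(f\circ\sigma_w)=0$. By Lemma 9(b), $f$ is affine. This contradiction proves (18).

Taking suprema in (18) gives $N(I)\le N(3I)/27$ for short $I$. Iterating up to a fixed length yields $N(I)=O(|I|^3)$, locally uniformly in $U$. Lemma 1(b) completes the proof. □

*Proof of Theorem 3.* Lemma 5 gives (a) ⇒ (b), and (b) ⇒ (c) is immediate.

Assume (c). If $\varphi$ is constant, the front is a segment. Otherwise $\varphi$ is doubling by Lemma 8.

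*The function $\varphi$ is rich.* Given a zoom, take the subsequence and the numbers $x_0,\zeta$ from Lemma 3. For $\lambda>0$ take the sizes $m_n\in M$ provided there. Under rescaling, the grids $m_n^{-1}\mathbb Z$ converge locally to $x_0+\lambda(\zeta+\mathbb Z)$. By Lemma 8, so do the nodes of the partitions with equal gaps. For large $n$ any four consecutive nodes form a balanced window, by (5). Thus the whole pencil is attained.

*Every blow-up $\psi$ of $\varphi$ is affine.* By richness and (17), all windows of some pencil are balanced for $\psi$. Let $x_0$ be its center and $\zeta$ its shift, and let $U$ be either component of $\mathbb R\setminus\{x_0\}$.

Along any zoom $(t_n,r_n)$ in $U$, *every* regular window is attained for $\psi$. Indeed, let the window have first node $x$ and step $\lambda$. Since $t_n$ stays away from $x_0$, there are integers $j_n$ such that

$$\lambda_n:=\frac{t_n+r_nx-x_0}{\zeta+j_n}\qquad\text{satisfies}\qquad\lambda_n/r_n\to\lambda.$$

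The pencil contains the window with first node $t_n+r_nx$ and step $\lambda_n$, and its rescalings converge to the given window.

In particular $\psi$ is rich on $U$. By (17) and Lemma 9(a), all blow-ups of $\psi|_U$ are affine. So $\psi$ is flat on $U$ by Lemma 2, and affine on $U$ by Lemma 10. The slopes on the two sides of $x_0$ are positive because $\psi$ is strictly increasing. They agree by (10), applied to a window of the pencil with $x_0$ in its interior. Hence $\psi$ is affine.

It follows from Lemma 2 that $\varphi$ is flat. By Lemma 10 it is affine, so the front is a circular arc. □

## 5 Conclusions

Among connected convex bi-objective fronts with attainable convex hull, segments and circular arcs are the only ones whose optimal Euclidean $\Delta_2$-archives are equally spaced for all sizes, or even along an infinite arithmetic progression of sizes. For arbitrary infinite sets of sizes the same holds if the curvature is Lipschitz, and it fails for every Hölder exponent below 1. For benchmarking, the deviation from equal spacing is small on fronts with absolutely continuous curvature. Its relative size is $O(m^{-2})$, and to this order the gaps are shortest where the front bends most.

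Several questions remain. We do not know which sets of sizes, between geometric and arithmetic progressions, force constant curvature without smoothness. Our proofs use the centroid condition and are limited to $p=2$. They also do not cover concave fronts, where feasibility keeps the optimal points on the front and leads to a different gap equation.
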